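# The Regret of Minimum Risk Point Estimation of Gini Index under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** De and Chattopadhyay (2015) gave a purely sequential procedure for estimating the Gini index when each observation costs $c$. They proved that its risk is equivalent to the minimum risk if $E(X^{16})$ and $E(X^{-24})$ are finite. We prove this under finite variance alone, and under the same assumption we determine the regret, that is, the difference of the two risks. With a suitable correction term in the stopping rule, the regret divided by $c$ is always bounded above. It is bounded if and only if $E(X^4)<\infty$, and we find its limit under a non-arithmetic condition. If $E(X^4)=\infty$, it tends to $-\infty$ at an explicit rate. For Pareto-type incomes with tail index between 2 and 4, the procedure has smaller risk than the sample Gini index at every fixed sample size, once $c$ is small.

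## 1. INTRODUCTION

The Gini index is a standard summary of how unequally income is shared. If $X_1,X_2,\dots$ are independent copies of a non-negative income $X$ with distribution $F$ and mean $\mu$, the index and its usual estimator are
$$G_F=\frac{E|X_1-X_2|}{2\mu},\qquad G_n=\frac{\widehat\Delta_n}{2\overline X_n},\qquad \widehat\Delta_n=\binom n2^{-1}\sum_{i<j\le n}|X_i-X_j|.$$

The sample size that best balances estimation error against survey cost depends on $F$. De and Chattopadhyay (2015) therefore estimate it while sampling. Their Theorem 3.1 shows that, to first order, nothing is lost by doing so, provided $E(X^{16})$ and $E(X^{-24})$ are finite.

These conditions exclude zero incomes, Pareto tails of realistic index, and the exponential and gamma models of their own simulations. The theorem also leaves open how large the loss is, a question they explore by simulation. We address both points.

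### 1.1. Literature Review and Our Contributions

#### 1.1.1. Literature on U-statistics

The estimator $G_n$ is a ratio of U-statistics (Hoeffding, 1948). We use Hoeffding's decomposition and the forward and reverse martingale properties of its terms; see Lee (1990). Moments of randomly stopped U-statistics were studied by de la Peña and Lai (1997).

#### 1.1.2. Literature on MRPE

Minimum risk point estimation (MRPE) goes back to Robbins (1959), and Woodroofe (1977) found the limiting regret for a normal mean. Without a parametric model, first-order risk efficiency was proved for a mean by Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981), and for U-statistics by Sen and Ghosh (1981).

The closest second-order results concern the mean. Chow and Martinsek (1982) proved that the regret is $O(c)$. Martinsek (1983) expanded it and showed that it can be negative, and Martinsek (1988) related this to outliers. Aras and Woodroofe (1993) gave general expansions for stopped averages, which Liu and Wang (2000) extended. To our knowledge, these distribution-free regret results need at least six moments, and the regret has not been determined when the fourth moment is infinite. Later sequential work on the Gini index, such as Chattopadhyay and De (2016) and Shivam et al. (2026), concerns confidence intervals.

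#### 1.1.3. Contributions of this paper

We obtain the theorem of De and Chattopadhyay under finite variance, which is needed even to define the optimal sample size. We then replace its statement about a ratio of risks by an asymptotic formula for their difference, with no further moment condition.

Three ideas in the proofs are borrowed. The reduction of the regret by Wald's identities follows Chow and Martinsek (1982) and Martinsek (1983). The overshoot argument is that of Lai and Siegmund (1977). Isolating one large observation is classical in large deviation theory (Nagaev, 1979). What is new is an expansion for incomes truncated at the square root of the optimal sample size, matched with an evaluation of the effect of one income above that level.

Section 2 describes the procedure and Section 3 states the results. Section 4 gives examples, Section 5 discusses fixed sample sizes and the correction term, and Section 6 concludes. Proofs are in the Appendix.

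## 2. SEQUENTIAL METHOD OF ESTIMATION

For a distribution $H$ on $[0,\infty)$ with mean $\mu_H>0$ and second moment $\mu_2(H)<\infty$, put
$$g_H(x)=\int\min(x,y)\,dH(y),\qquad \theta_H=\int g_H\,dH,\qquad \kappa_H=\theta_H/\mu_H^2,$$
$$\psi_H(x)=\kappa_Hx+\frac{\theta_H-2g_H(x)}{\mu_H},\qquad \xi_H^2=\int\psi_H^2\,dH .$$
Then $G_H=1-\theta_H/\mu_H$, and $\psi_H$ is the influence function of the index. Since $g_H$ and $\theta_H$ lie in $[0,\mu_H]$,
$$|\psi_H(x)-\kappa_Hx|\le2,\qquad 0<\kappa_H\le1/\mu_H. \tag{2.1}$$
We drop the subscript when $H=F$. The constant $\xi^2$ is that of De and Chattopadhyay. **Throughout, we assume only that $\mu>0$, $E(X^2)<\infty$ and $\xi>0$.**

For a known $A>0$, the risk of a fixed or random sample size $N$ is $R_N=AE(G_N-G_F)^2+cE(N)$. Its fixed-sample approximation $A\xi^2/n+cn$ is smallest at $n_c=\xi\sqrt{A/c}$, where it equals $R^*_{n_c}=2cn_c$.

Let $d_{jn}=(n-1)^{-1}\sum_{i\le n}|X_i-X_j|$. Let $\hat\sigma_n^2$ and $\hat\sigma_{1n}^2$ be the sample variances, with divisor $n-1$, of the $X_j$ and of the $d_{jn}$. De and Chattopadhyay's estimator of $\xi^2$ can be written as
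$$V_n^2=\frac{\widehat\Delta_n^2\hat\sigma_n^2}{4\overline X_n^4}-\frac{\widehat\Delta_n}{n\overline X_n^3}\sum_{j\le n}X_jd_{jn}+\frac{\widehat\Delta_n^2+\hat\sigma_{1n}^2}{\overline X_n^2}.$$
We set $G_n=V_n=0$ if $\overline X_n=0$. Their stopping rule is
$$N_c=\inf\left\{n\ge m:\ n\ge\sqrt{A/c}\,\big(V_n+n^{-\gamma}\big)\right\}. \tag{2.2}$$

They take $\gamma<1/2$. We allow any $\gamma>0$, with a fixed pilot size $m\ge3$. We also allow $\gamma=\infty$, meaning that all terms involving $\gamma$ are deleted. In that case we require $c^{-\delta_0}\le m=o(n_c)$ for some $\delta_0>0$.

The regret, in units of the cost of one observation, is
$$\omega_c=(R_{N_c}-R^*_{n_c})/c .$$

## 3. THEORETICAL RESULTS

All limits are taken as $c\downarrow0$.

**Theorem 3.1.** *For every $\gamma\in(0,\infty]$:*

1. $N_c/n_c\to1$ *almost surely;*
2. $E(N_c)/n_c\to1$;
3. $R_{N_c}/R^*_{n_c}\to1$ *and* $R_{N_c}/R_{\lceil n_c\rceil}\to1$.

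Part 3 says that $\omega_c=o(n_c)$. To describe $\omega_c$ itself, let $Z(x)=\psi(x)/\xi$. Inside an expectation, a function written without arguments is evaluated at independent copies of $X$. For $u\ge0$, let $t(u)\ge1$ be the root of $t^3-t=u$, and put
$$\phi(u)=u+2-2t(u)=\{t(u)-1\}^2\{t(u)+2\},$$
$$\Pi_c=n_c^{1-2\gamma}/\xi^2,\qquad \Lambda_c=n_c^2\,E\phi(Z^2/n_c).$$
We have $\phi(u)=\frac34u^2+O(u^3)$ at zero and $\phi(u)\sim u$ at infinity. Hence $\Lambda_c$ has the exact order of $E\min(Z^4,n_cZ^2)$. By (2.1), it is bounded if $E(X^4)<\infty$ and tends to infinity otherwise.

**Theorem 3.2 (main theorem).** *For every $\gamma\in(0,\infty]$,*
$$\omega_c=\Pi_c-\Lambda_c+o(\Pi_c+\Lambda_c)+O(1).$$
*In particular:*

1. *If $\gamma\ge1/2$, then $\limsup\omega_c<\infty$.*
2. *If $\gamma\ge1/2$, then $\omega_c=O(1)$ if and only if $E(X^4)<\infty$. Otherwise $\omega_c\sim-\Lambda_c\to-\infty$.*
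3. *If $\gamma<1/2$ and $E(X^4)<\infty$, then $\omega_c\sim\Pi_c\to+\infty$.*

The function $\phi$ has a simple meaning. One observation with $Z^2=un_c$ raises the risk of a sample of size $n_c$ from $2cn_c$ to about $(2+u)cn_c$. The sequential rule responds by sampling until about $t(u)n_c$, and its risk is about $2t(u)cn_c$. The saving is $\phi(u)cn_c$.

To identify the bounded term, define
$$Y(x)=\frac x\mu-1,\qquad q(x,y)=-\frac{2}{\mu\xi}\{\min(x,y)-g(x)-g(y)+\theta\},$$
$$r(x,y)=q(x,y)-Z(x)Y(y)-Y(x)Z(y),\qquad w(x)=E[r(x,X)Z(X)],$$
$$\eta(x)=Z(x)^2-1+2w(x),\qquad e=E(ZY).$$
When $E(X^4)<\infty$, put
$$v_0=\tfrac12E(r^2)+3e^2-2E(Z^2Y)-2E(wY),\qquad v_1=E(\eta Z),$$
$$v_2=2E(w^2)+4E(Z^2w)-6eE(Zw)-2 .$$

**Theorem 3.3.** *Suppose that $\gamma\ge1/2$, that $E(X^4)<\infty$, and that $2-\eta(X)$ is not concentrated on the integer multiples of a constant. Then*
$$\omega_c\to v_0-\tfrac34E(\eta^2)+2v_1(v_1+e)-v_2+\xi^{-2}\,\mathbf 1\{\gamma=1/2\}. \tag{3.1}$$

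Formally setting $Y=q=0$ gives $2-\frac34\operatorname{Var}(Z^2)+2\{E(Z^3)\}^2$ for $\gamma>1/2$. This is Martinsek's (1983) constant for the mean.

## 4. PERFORMANCE VIA EXAMPLES

**Exponential incomes.** By scale invariance take $\mu=1$. Then $\xi^2=1/12$ and
$$Z(x)=\sqrt3\,\{x-3+4\exp(-x)\},\qquad w(x)=12(x-1)\exp(-x)+12\exp(-2x)-x.$$
Integration gives $e=0$ and the following values.

| $E(r^2)$ | $E(Z^2Y)$ | $E(wY)$ | $E(\eta^2)$ | $E(\eta Z)$ | $E(w^2)$ | $E(Z^2w)$ |
|---|---|---|---|---|---|---|
| $14/3$ | $4/3$ | $-2/3$ | $112/15$ | $1/\sqrt3$ | $4/5$ | $-49/30$ |

Thus $v_0=1$ and $v_2=-104/15$. The law of $\eta(X)$ is continuous, so Theorem 3.3 applies. For $\gamma>1/2$ it gives $R_{N_c}=2cn_c+3c+o(c)$.

**Pareto-type incomes.** Let $P(X>x)$ be regularly varying with index $-\alpha$, where $2<\alpha<4$. Since $\phi'(u)$ has the order of $\min(u,1)$, Potter's bounds give
$$E\phi(Z^2/n_c)\sim P(Z^2>n_c)\int_0^\infty\phi'(u)u^{-\alpha/2}\,du.$$
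Substituting $u=t^3-t$ and then $y=t^{-2}$, we obtain
$$\Lambda_c\sim\frac32\,\mathrm{Beta}\Big(2-\frac\alpha2,\ \frac{3(\alpha-2)}4\Big)\Big(\frac\kappa\xi\Big)^{\alpha}n_c^2\,P\big(X>\sqrt{n_c}\big). \tag{4.1}$$
Hence $\omega_c\sim-\Lambda_c$ if $\gamma>(\alpha-2)/4$, and $\omega_c\sim\Pi_c$ if $\gamma<(\alpha-2)/4$.

## 5. EXTENSIONS AND DISCUSSIONS

### 5.1. Comparison with Every Fixed Sample Size

The benchmark $R^*_{n_c}$ only approximates the best fixed-sample risk. The next result shows that the negative regret persists against the exact risk.

**Proposition 5.1.** *Let $\gamma\ge1/2$. Suppose that either $E(X^3)<\infty=E(X^4)$, or $P(X>x)$ is regularly varying with index $-\alpha$, $2<\alpha<4$. Then*
$$\big(R_{N_c}-\inf_{n\ge2}R_n\big)/c\to-\infty .$$

### 5.2. The Correction Term

Second-order risk efficiency usually means $\omega_c=O(1)$. When $E(X^4)<\infty$, Theorem 3.2 shows that this fails throughout the original range $\gamma<1/2$ and holds for all $\gamma\ge1/2$. A choice such as $\gamma=1$ is therefore preferable.

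The correction cannot simply be dropped while $m$ stays fixed. If $F$ has an atom, then $V_m=0$ with positive probability, and the uncorrected rule stops at $m$ for every $c$. This is why we let $m$ grow when $\gamma=\infty$.

## 6. CONCLUDING REMARKS

Finite variance suffices both for first-order risk efficiency of the sequential Gini estimator and for determining its regret. For $\gamma\ge1/2$, the fourth moment separates bounded regret from an unbounded gain. All statements are for a fixed $F$. In the arithmetic case excluded from Theorem 3.3, we prove boundedness of $\omega_c$ but do not claim a limit.

## 7. APPENDIX: AUXILIARY RESULTS AND PROOFS

### 7.1. Notation and Identities

Write $a=n_c$, $N=N_c$ and $\ell=(a/\xi)^2(G_N-G_F)^2+N$, so that $\omega_c=E\ell-2a$. The constants $C$ and $p$ may change from line to line. Let $F_n$ be the empirical distribution and $\hat\mu_{2n}=\mu_2(F_n)$.

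A symmetric kernel $f$ of degree $d$ is *canonical* if it integrates to zero in each argument. We write $\Sigma_n(f)$ for its sum over $i_1<\dots<i_d\le n$. This is a martingale, and the corresponding average is a reverse martingale. Put
$$S_n=\Sigma_n(Z),\quad B_n=\Sigma_n(Y),\quad T_n=\Sigma_n(\eta),\quad D_n=\frac{\Sigma_n(q)}{n-1},\quad M_n=\frac{n(G_n-G_F)}{\xi}.$$
The identity $|x-y|=x+y-2\min(x,y)$ and Hoeffding's decomposition give
$$M_n(1+B_n/n)=S_n+D_n. \tag{7.1}$$

The functions $Z,Y,w$ are $O(1+x)$, and $q,r$ are $O((1+x)(1+y))$. By (2.1), $1+x\le C(1+|Z(x)|)$, and therefore $\eta\ge-C$. Since $\min(x,y)^4\le x^2y^2$, we have $E(q^4)<\infty$. Only terms in which every index is repeated contribute to $E\Sigma_n(q)^4$, so $ED_n^4\le C$.

The quantity $d_{jn}-G_nX_j$ differs from $\frac n{n-1}\overline X_n\psi_{F_n}(X_j)$ by a term free of $j$. Expanding its variance under $F_n$ gives
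$$V_n^2=\Big(\frac n{n-1}\Big)^2\xi_{F_n}^2+\frac{G_n^2\hat\sigma_n^2+\hat\sigma_{1n}^2}{n\overline X_n^2}. \tag{7.2}$$
Also $0\le G_n\le1$, and $\hat\sigma_{1n}\le\hat\sigma_n$ because $|d_{in}-d_{jn}|\le|X_i-X_j|$. With (2.1), this yields
$$0\le V_n^2-\xi_{F_n}^2\le\frac{C\hat\mu_{2n}}{n\overline X_n^2},\qquad V_n^2\le\frac{C\hat\mu_{2n}}{\overline X_n^2}\le Cn. \tag{7.3}$$
Hence $N\le Ca^2$ and $\ell\le Ca^2$ for every sample. In particular, events of probability $o(a^{-2})$ contribute $o(1)$ to $E\ell$.

Let $\boldsymbol\lambda(H)=(\lambda_1,\dots,\lambda_5)$ be the expectations under $H$ of the kernels
$$x,\qquad\min(x,y),\qquad x\min(x,y),\qquad\min(x,y)\min(x,z),\qquad x^2,$$
which we symmetrize. The first four are bounded by $\prod(1+x_i)$. Moreover,
$$\xi_H^2=\Psi(\boldsymbol\lambda(H)),\qquad\Psi(\boldsymbol\lambda)=\frac{\lambda_2^2\lambda_5}{\lambda_1^4}-\frac{4\lambda_2\lambda_3}{\lambda_1^3}+\frac{4\lambda_4-\lambda_2^2}{\lambda_1^2}. \tag{7.4}$$
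If $H\to F$ weakly and $\mu_H\to\mu$, then $\lambda_2,\lambda_3,\lambda_4$ converge by uniform integrability. Thus
$$\kappa_H\to\kappa,\qquad\xi_H^2-\kappa_H^2\mu_2(H)\to\xi^2-\kappa^2\mu_2(F). \tag{7.5}$$

We use (7.4) to define $\xi_H^2$ for signed measures near $F$.

**Lemma 7.1.** *If $\pi$ is the unit mass at $x$ minus $F$, the derivative of $\xi^2_{F+z\pi}$ at $z=0$ is $\xi^2\eta(x)$. If $E(X^4)<\infty$ and $d\pi=Z\,dF$, the second derivative at $z=0$ is $\xi^2v_2$.*

*Proof.* Let $H=F+z\pi$. Write $\pi f$ and $\pi^2f$ for single and double integrals against $\pi$. The definitions give
$$(1+z\pi Y)(G_H-G_F)/\xi=z\pi Z+\tfrac12z^2\pi^2q$$
and, up to an additive constant,
$$(1+z\pi Y)\psi_H(y)/\xi=Z(y)+z\pi q(y,\cdot)-Y(y)(G_H-G_F)/\xi .$$
Therefore, up to a constant,
$$\psi_H(y)/\xi=Z(y)+z\pi r(y,\cdot)-z^2\{\pi Y\,\pi r(y,\cdot)+\tfrac12\pi^2r\,Y(y)\}+O(z^3(1+y)).$$
Take the variance under $H$. For the first choice of $\pi$, the coefficient of $z$ is $Z(x)^2-1+2w(x)$. For the second, $\pi Y=e$, $\pi r(y,\cdot)=w(y)$ and $\pi^2r=E(Zw)$, and the coefficient of $z^2$ is $v_2/2$. ∎

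### 7.2. Lemmas to Prove the First-Order Result

**Lemma 7.2.** *Fix $C_0<\infty$. Outside an event of probability $o(a^{-2})$, we have $N>a/2$. The same holds if any one observation is replaced by a value in $[0,C_0a]$.*

*Proof.* First, there is $\epsilon_0>0$ such that $\|H-F\|_\infty\le\epsilon_0$ implies $\theta_H\ge\theta/2$ and, if also $\mu_H\le4\mu$, implies $\xi_H>\xi/2$. The first assertion is Fatou's lemma for $\theta_H=\int_0^\infty(1-H)^2$. If the second failed along a sequence $H\to F$, then $\kappa_H$ would be bounded below, and $\mu_2(H)$ would be bounded by (2.1). Then $\mu_H\to\mu$, and (7.5) with Fatou's lemma would give $\liminf\xi_H\ge\xi$, a contradiction.

By (2.2), or by the pilot condition, $N\ge a^{\delta_1}$ for some $\delta_1>0$. For an integer $k$ and a constant $\epsilon_1>0$, consider the event on which the following hold for all $a^{\delta_1}\le n\le a$:

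- $\|F_n-F\|_\infty\le\epsilon_0/2$;
- the observations among $X_1,\dots,X_n$ that are at most $n^{3/4}$ sum to at most $2\mu n$;
- fewer than $k$ of $X_1,\dots,X_n$ exceed $n^{3/4}$;
- $\max_{i\le n}X_i\le\epsilon_1a^{3/2}$.

The first two conditions fail with superpolynomially small probability, by the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities. For each $n$, the third fails with probability at most $(Cn^{-1/2})^k$. The fourth fails with probability at most $aP(X>\epsilon_1a^{3/2})=o(a^{-2})$. For large $k$, the event thus has probability $1-o(a^{-2})$. After a replacement, the conditions still hold with $\epsilon_0$, $3\mu n$ and "at most $k$".

Suppose that on this event $N=n\le a/2$. Then $\xi_{F_n}\le V_n\le\xi n/a\le\xi/2$, so $\overline X_n>4\mu$. The largest observation $X^*$ therefore satisfies $X^*\ge n\overline X_n/(4k)$. Its value of $d_{jn}$ is at least $X^*-\overline X_n$, while the $d_{jn}$ average at most $2\overline X_n$. By (7.2),
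$$V_n\ge\frac{X^*-3\overline X_n}{n\overline X_n}\ge\frac1{5k},$$
so $n\ge a/(5k\xi)$. On the other hand, (2.1) gives
$$\frac\xi2+2\ge\frac{\kappa_{F_n}X^*}{\sqrt n}\ge\frac{\theta n^{3/2}}{32k^2X^*}.$$
Hence $X^*\ge a^{3/2}/C$ with $C$ free of $\epsilon_1$. This is a contradiction when $\epsilon_1<1/C$. ∎

For $a/2\le n_0\le2a$, put
$$\mathcal E(n_0)=1+\sup_{n\ge n_0}\big\{a(S_n^2+D_n^2)/n^2+\hat\mu_{2n}^{1/2}\big\}.$$
Outside an event of exponentially small probability, $\overline X_n\ge\mu/2$ for all $n\ge a/2$. This remains true if a specified observation is replaced by zero. Outside that event, (7.1) and (7.3) give
$$\ell\le Ca\,\mathcal E(n_0)\quad\text{on }\{N\ge n_0\}. \tag{7.6}$$

The family $\mathcal E(a/2)$ is uniformly integrable. For the term in $S_n$, split $Z$ into a bounded centered part and a part of small variance, and apply Doob's reverse martingale inequality in $L^4$ and $L^2$. The same inequality gives $E\sup_{n\ge a/2}(D_n/n)^4\le Ca^{-4}$. Finally, $P(\sup_n\hat\mu_{2n}>x)\le\mu_2(F)/x$, so $\sup_n\hat\mu_{2n}^{1/2}$ is integrable.

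Let $\ell^{j,x}$ be the value of $\ell$ when $X_j$ is replaced by $x$.

**Lemma 7.3.** *Let $a\to\infty$ along a sequence. Let $j\le2a$ and $x\ge0$ depend on $a$, and put $u=Z(x)^2/a$. Then $\ell^{j,x}/\{a(1+u)\}$ is uniformly integrable, and*
$$E\ell^{j,x}=o(a(1+u))+\begin{cases}2a\,t(u)&\text{if }\lim j/a<1,\\ 2a&\text{if }\lim j/a>1.\end{cases}$$

*Proof.* It suffices to argue along subsequences. If $x/a\to\infty$, all assertions follow from $\ell^{j,x}\le Ca^2=o(au)$ and $t(u)=o(u)$. So assume $x\le C_0a$, and use primes for the modified sample.

The replacement changes the U-statistic with kernel $\min(x,y)$ by at most $2\overline X_n'/(n-1)$. Hence, for $n\ge j$,
$$G_n'-G_F=\frac{\mu\{\xi(S_n+D_n)+\kappa(x-X_j)\}}{n\overline X_n'}+O(1/n). \tag{7.7}$$
By Lemma 7.2 and the argument for (7.6), outside an event of probability $o(a^{-2})$,
$$N'\le Ca\{\mathcal E(a/2)+x/\sqrt a\},\qquad\ell^{j,x}\le Ca\{\mathcal E(a/2)+(x^2+X_j^2)/a\}.$$
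This proves uniform integrability.

Suppose $u\to u_0<\infty$. By (7.3), (7.5) and the strong law, uniformly in $n\ge a/2$,
$$(V_n')^2/\xi^2=1+u_0(a/n)\mathbf 1\{n\ge j\}+o_P(1).$$
If $\lim j/a<1$, it follows that $N'/a\to t=t(u_0)$ in probability. By (7.7) and Anscombe's theorem, $\ell^{j,x}/a$ converges in law to
$$(\sqrt t\,W+\sqrt{u_0})^2/t^2+t,$$
where $W$ is standard normal. The mean of this limit is $(t+u_0)/t^2+t=2t$. If $\lim j/a>1$, then $N'/a\to1$ and $P(N'<j)\to1$. The limit is then $W^2+1$, with mean 2.

Now suppose $u\to\infty$. We show that $\ell^{j,x}=o_P(au)$. The bound on $N'$ gives $N'=o_P(au)$. On $\{N'<j\}$ we have $\ell^{j,x}=\ell=O_P(a)$. Since $x\le C_0a$, with probability tending to one $\kappa_{F_n'}\ge1/C$ for all $n\ge a/2$. On $\{N'\ge j\}$, (2.1) and (2.2) then give
$$\xi N'/a\ge x/(C\sqrt{N'})-2.$$
Thus $N'/a\to\infty$ in probability on this event, and (7.7) gives $a(G'_{N'}-G_F)^2=o_P(u)$. ∎

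### 7.3. Proof of Theorem 3.1

By (7.3) and (7.5), $V_n\to\xi$ almost surely. Also $N\to\infty$, and
$$aV_N/\xi\le N\le m+1+(a/\xi)\{V_{N-1}+(N-1)^{-\gamma}\}.$$
This proves part 1.

Lemma 7.2 and (7.6) show that $\ell/a$, and hence $N/a$, is uniformly integrable. This proves part 2. By (7.1) and Anscombe's theorem, $\ell/a$ converges in law to $W^2+1$, so $E\ell/a\to2$. The same argument applies with $\lceil a\rceil$ in place of $N$. This proves part 3. ∎

### 7.4. Lemmas to Prove the Main Result

Fix $\epsilon\in(0,1/4)$ and put
$$b=\epsilon\sqrt a,\qquad I=\lceil a/2\rceil,\qquad J=\lfloor2a\rfloor,\qquad\beta=a^{-\gamma}/\xi,$$
$$L=E\min(Z^4,aZ^2),\qquad K=L+a\beta^2.$$
Then $1/C\le L\le K=o(a)$, and $K$ has the exact order of $\Pi_c+\Lambda_c$. Call a quantity *negligible* if
$$\lim_{\epsilon\downarrow0}\limsup_{a\to\infty}|\cdot|/K=0.$$
We write $\simeq$ for equality up to a negligible term.

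Let $\tilde F$ be the law of $X$ given $X\le b$. Let $\tau$ be the first $n\ge I$ satisfying the inequality in (2.2), capped at $J$.

**In this subsection the observations have law $\tilde F$.** Expectations and population quantities, including $\xi,Z,\eta,a$ and $\beta$, refer to $\tilde F$. The numbers $b,I,J,L,K$ keep the values above. The new $a$ and $\beta$ are asymptotic to the old ones. The constants $C$ and $p$ do not depend on $\epsilon$, but inequalities hold for $a$ beyond a threshold that may depend on $\epsilon$. We have
$$E(1+X)^4\le CL,\qquad E(\eta^2)\le CL,\qquad|\eta(X)|+Z(X)^2\le C\epsilon^2a.$$

Define $T^*=\max_{n\le J}|T_n|$ and
$$\Gamma=1+\frac1a\sum_{i\le J}X_i^2+\sum_f a^{-\deg(f)/2}\max_{n\le J}|\Sigma_n(f)|.$$
Here $f$ ranges over $Z,Y,w,q,r$, the centered version of $\psi_F$, and the Hoeffding projections of the first four kernels defining $\boldsymbol\lambda$. Each $f$ is canonical and bounded by $C\prod(1+x_i)$. Note that $T^*\le Ca\Gamma$.

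**Lemma 7.4.** *For every $p$:*

1. $E(\Gamma^p\mid X_i,X_j)\le C$ *for all $i,j\le J$.*
2. *If $U\ge0$ and $E(U^2\mid X_i,X_j)\le\iota^2$ for all $i,j\le J$, then $E(T^{*2}U)\le C\iota aL$.*
3. $E(T^{*3}\Gamma^p)\le\{C\epsilon^2+o(1)\}a^2L$.

*Proof.* Expand $E\Sigma_J(f)^{2p}$ for an integer $p$. Only terms in which every index is repeated survive. An index occurring $k\ge2$ times has at most $J$ values and contributes $E(1+X)^k\le Ca^{(k-2)/2}$. The moment is therefore $O(a^{p\deg f})$, and Doob's inequality bounds the maximum.

Fixing one argument of $f$ gives a canonical kernel of one degree less, with its bound multiplied by at most $C\sqrt a$. So the same estimate holds conditionally on $X_i,X_j$. The variables $X_i^2/a$ are independent and bounded, and their means have bounded sum. Their sum thus has bounded moments. This proves part 1.

For part 2, let $\eta''=\eta\mathbf 1\{|\eta|>\sqrt{aL}\}$ and $\eta'=\eta-\eta''$. Then $JE|\eta''|\le C\sqrt{aL}$, and
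$$T^*\le\max_{n\le J}|\Sigma_n(\eta'-E\eta')|+C\sqrt{aL}+\sum_{i\le J}|\eta''(X_i)|.$$
The first two terms have $L^4$ norm $O(\sqrt{aL})$, so the Cauchy–Schwarz inequality handles them. For the third, expand the square and condition on $X_i,X_j$. This gives the bound $\iota\{JE\eta^2+(JE|\eta''|)^2\}\le C\iota aL$.

Finally,
$$ET^{*4}\le C(a^2L^2+aE\eta^4)\le C(a^2L^2+\epsilon^4a^3L).$$
Part 3 follows from $E(T^{*3}\Gamma^p)\le\{ET^{*4}\,E(T^{*2}\Gamma^{2p})\}^{1/2}$ and $L=o(a)$. ∎

Define $\zeta_n$ and $Q_n$ by
$$n(V_n^2/\xi^2-1)=T_n+\zeta_n,\qquad Q_n=\Sigma_n(q)-S_nB_n=\Sigma_n(r)-\sum_{i\le n}Z(X_i)Y(X_i).$$

**Lemma 7.5.** *For $I\le n\le J$,*
$$|\zeta_n|\le C\Gamma^p(1+T^*/\sqrt a),\qquad|M_n|\le C\sqrt a\,\Gamma,\qquad|M_n-S_n|\le C\Gamma^2,$$
$$M_n^2=S_n^2+\frac{2S_nQ_n}n+\frac{Q_n^2-2S_nB_nQ_n}{n^2}+O(\Gamma^p/\sqrt a).$$

*Proof.* If $|\overline X_n-\mu|>\mu/2$, then $\Gamma\ge\sqrt a/C$. The first two bounds then follow from $V_n^2\le Cn$ and $|M_n|\le Cn$.

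Otherwise, (7.1) gives the bound on $M_n$. The first four coordinates of $\boldsymbol\lambda(F_n)$ differ from the corresponding U-statistics by $O((1+\hat\mu_{2n})/n)=O(\Gamma/a)$. By Hoeffding's decomposition, their deviations from the population values are $O(\Gamma/\sqrt a)$. These deviations equal their linear parts up to $O(\Gamma/a)$.

Now expand (7.4). By Lemma 7.1, the linear term is $\xi^2T_n/n$. Since $\Psi$ is affine in $\lambda_5$,
$$\xi_{F_n}^2-\xi^2=\xi^2T_n/n+O\big(\Gamma^p/a+\Gamma^p|\hat\mu_{2n}-\mu_2|/\sqrt a\big).$$
As $\partial\Psi/\partial\lambda_5=\kappa^2$ is bounded below, $n|\hat\mu_{2n}-\mu_2|\le C(T^*+\sqrt a\,\Gamma)$. With (7.3), this proves the bound on $\zeta_n$.

On the whole sample space, (7.1) reads
$$M_n=S_n+\Sigma_n(q)/n-M_nB_n/n+O(\Gamma/a).$$
Iterating gives $M_n-S_n=O(\Gamma^2)$, and then $M_n=S_n+Q_n/n-Q_nB_n/n^2+O(\Gamma^p/a)$. Squaring completes the proof. ∎

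Put $\chi(n)=n\{(n/a-n^{-\gamma}/\xi)^2-1\}$. For $I\le n\le J$, the stopping inequality is $\chi(n)\ge T_n+\zeta_n$, and $\chi$ has bounded increments. Let
$$s=\frac\tau a-1,\qquad\nu=\lfloor a\rfloor,\qquad s_0=\beta+\frac{T_\nu}{2a},\qquad\rho=\{\chi(\tau)-T_\tau\}\mathbf 1\{I<\tau<J\}.$$

**Lemma 7.6.** *For every $p$,*
$$E(\rho^2\Gamma^p)\le CL,\qquad aE\{(s^2+s_0^2)\Gamma^p\}\le CK,$$
$$aE\{(|s|^3+|s_0|^3)\Gamma^p\}+aE(s-s_0)^2\le\{C\epsilon^2+o(1)\}K.$$

*Proof.* On $\{I<\tau<J\}$, the stopping inequality holds at $\tau$ and fails at $\tau-1$. Since $\eta\ge-C$, we get $\zeta_\tau\le\rho\le\zeta_{\tau-1}+C$. Lemmas 7.4 and 7.5 give the first bound.

We have $\chi(\tau)/a=s(1+s)(2+s)+O(\beta)$. If $s<0$, the stopping inequality holds at $\tau$. If $s>0$, it fails at $\tau-1$. In both cases,
$$|s|\le C\Gamma^p\{\beta+(1+T^*)/a\}.$$
The same bound holds for $s_0$, so Lemma 7.4 gives the stated second and third moments.

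If $\tau\in\{I,J\}$, then $|s|\ge1/3$ and $|\chi(\tau)-T_\tau|\le Ca\Gamma$. Hence, on the whole sample space, Taylor's formula gives
$$\frac{T_\tau+\rho}a=2s+3s^2-2\beta+\beta^2-2(2-\gamma)\beta s+O(\Gamma|s|^3+\beta^3). \tag{7.8}$$
Thus $s-s_0=(T_\tau-T_\nu+\rho)/(2a)+O(\Gamma s^2+\beta^2)$. By Wald's identity,
$$E(T_\tau-T_\nu)^2=E(\eta^2)E|\tau-\nu|=o(aL).$$
Since $s^4\le C|s|^3$, the last bound follows. ∎

Let $\tilde\omega=E\{(1+s)^{-2}M_\tau^2+\tau\}-2a$. This is the regret of $\tau$ for the population $\tilde F$.

**Lemma 7.7.** *We have*
$$\tilde\omega\simeq a\beta^2+\tfrac14E(\eta^2)-E(\eta Z^2)+2\{E(\eta Z)\}^2-\mathcal R_1+\mathcal R_2,$$
*where $\mathcal R_1=E\{\rho(S_\tau^2-\tau)\}/a$ and, with $f=w-eZ$,*
$$\mathcal R_2=-2E(Z^2Y)\frac{E\tau}a+2E\Big[s\Big\{\Sigma_\tau(f)-\frac{3S_\tau Q_\tau}a\Big\}\Big]+\frac{E(Q_\tau^2-2S_\tau B_\tau Q_\tau)}{a^2}.$$
*Moreover, $|\mathcal R_1|+|\mathcal R_2|\le C\sqrt K$.*

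*Proof.* For any centered function $f_0$, optional stopping gives $E\sum_{i\le\tau}if_0(X_i)=0$. Summation by parts then gives
$$E\sum_{n=0}^{\tau-1}\Sigma_n(f_0)=E\{\tau\Sigma_\tau(f_0)\}=aE\{s\Sigma_\tau(f_0)\}. \tag{7.9}$$
Write $\mathcal W_n=S_n^2-n$. Then $E\mathcal W_\tau=0$ and $|\mathcal W_n|\le Ca\Gamma^2$. It follows that
$$\tilde\omega=aE\frac{s^2}{1+s}+E\big[\{(1+s)^{-2}-1\}\mathcal W_\tau\big]+E\frac{M_\tau^2-S_\tau^2}{(1+s)^2}. \tag{7.10}$$

*First term.* By Lemma 7.6, it is $\simeq aEs_0^2\simeq a\beta^2+\frac14E(\eta^2)$.

*Second term.* Put $\mathcal P(s)=6s^2-2(2-\gamma)\beta s$. By (7.8),
$$(1+s)^{-2}-1=-\frac{T_\tau+\rho}a+\mathcal P(s)-2\beta+\beta^2+O(\Gamma|s|^3+\beta^3).$$
The constants contribute nothing, and the remainder contributes a negligible amount. The term in $\rho$ gives $-\mathcal R_1$.

The conditional covariance of the increments of $T_n$ and $\mathcal W_n$ is $E(\eta Z^2)+2S_nE(\eta Z)$. By (7.9),
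$$\frac{E(T_\tau\mathcal W_\tau)}a=E(\eta Z^2)\frac{E\tau}a+2E(\eta Z)E(sS_\tau)\simeq E(\eta Z^2)+\{E(\eta Z)\}^2.$$
In the last step we replaced $sS_\tau$ by $s_0S_\nu$. This is justified by Lemma 7.6, $E(S_\tau-S_\nu)^2=o(a)$ and $|E(\eta Z)|\le C\sqrt L$.

Next, Lemma 7.6 and the Cauchy–Schwarz inequality give $E\{\mathcal P(s)\mathcal W_\tau\}\simeq E\{\mathcal P(s_0)\mathcal W_\tau\}$. To replace $\mathcal W_\tau$ by $\mathcal W_\nu$, we split according to the size of $s$. On $\{|s|>\epsilon\}$, the error is at most
$$C\epsilon^{-1}aE\{(s_0^2+\beta^2)|s|\Gamma^2\}\le\{C\epsilon+o(1)\}K.$$
On $\{|s|\le\epsilon\}$, we have $|\mathcal W_\tau-\mathcal W_\nu|\le CaU$, where
$$U=\epsilon+\Gamma\Theta,\qquad\Theta=a^{-1/2}\max_{|n-a|\le\epsilon a}|S_n-S_\nu|.$$
Doob's inequality and $|Z|\le C\epsilon\sqrt a$ give $E(\Theta^4\mid X_i,X_j)\le C\epsilon^2$. Hence $E(U^2\mid X_i,X_j)\le C\epsilon$. By Lemma 7.4, the error on this event is at most $C\sqrt\epsilon\,K$.

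Direct expansion gives $E(T_\nu\mathcal W_\nu)=\nu E(\eta Z^2)$ and
$$E(T_\nu^2\mathcal W_\nu)=\nu E\{\eta^2(Z^2-1)\}+2\nu(\nu-1)\{E(\eta Z)\}^2.$$
The first summand here is $O(\epsilon^2a^2L)$. Thus $E\{\mathcal P(s)\mathcal W_\tau\}\simeq3\{E(\eta Z)\}^2$, and the second term of (7.10) is
$$\simeq-E(\eta Z^2)+2\{E(\eta Z)\}^2-\mathcal R_1.$$

*Third term.* By Lemmas 7.5 and 7.6, it equals
$$\frac2aE\{(1-3s)S_\tau Q_\tau\}+\frac{E(Q_\tau^2-2S_\tau B_\tau Q_\tau)}{a^2}+o(K).$$
The conditional mean of $S_{n+1}Q_{n+1}-S_nQ_n$ is $\Sigma_n(f)-E(Z^2Y)$. By (7.9), the third term is therefore $\simeq\mathcal R_2$.

The final bound follows from Lemma 7.6, $|Q_\tau|\le Ca\Gamma$ and $|E(Z^2Y)|\le C\sqrt L$. ∎

### 7.5. Proof of Theorem 3.2

We return to $F$ and mark quantities belonging to $\tilde F$ with a tilde. In this subsection, order symbols may depend on $\epsilon$. Put $\delta=E(Z^2;X>b)$ and $\bar F=P(X>b)$. By (2.1),
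$$\delta\to0,\qquad a\delta=O(L),\qquad a\bar F=O(\delta).$$
Truncation changes $\lambda_1,\dots,\lambda_4$ by $O(\delta/\sqrt a)$. It changes $\lambda_5$ by $-\xi^2\delta/\kappa^2+O(\delta/\sqrt a)$. Hence, by (7.4),
$$G_{\tilde F}-G_F=O(\delta/\sqrt a),\qquad2\tilde a=2a-a\delta+o(L). \tag{7.11}$$
Let $j^*$ be the first index $j$ with $X_j>b$.

**Step 1: no large observation up to time $J$.** Given $j^*>J$, the first $J$ observations are independent with law $\tilde F$. Let $\ell_\tau$ be $\ell$ with $\tau$ in place of $N$. The two agree when $I\le N\le J$. By Lemma 7.2, the event $\{N<I\}$ contributes $o(1)$ to their difference.

The event $\{N>J\}$ is determined by $X_1,\dots,X_J$. On it, $s\ge1/2$ and $\ell_\tau\le Ca\Gamma^2$. To bound $\ell$ there, use (7.6) with $n_0=J$. The term in $D_n$ contributes at most $CP(N>J)^{1/2}=o(1)$. For the other terms, split each sum at $J$ and apply the maximal inequalities to the later observations. Their conditional expectation given $X_1,\dots,X_J$ is at most
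$$C(1+S_J^2/a+\hat\mu_{2J})\le C\Gamma^2.$$
The last inequality uses $\tilde E(Z)=O(\delta/\sqrt a)$. The event $\{N>J\}$ thus contributes at most $Ca\tilde E(|s|^3\Gamma^2)+o(1)$, which is negligible by Lemma 7.6.

By Lemma 7.5,
$$(G_\tau-G_{\tilde F})/\tilde\xi=\tilde S_\tau/\tilde a+O(\Gamma^2/a+\Gamma|s|/\sqrt a).$$
Hence $\tilde E(G_\tau-G_{\tilde F})=o(a^{-1/2})$. By (7.11), changing the target from $G_{\tilde F}$ to $G_F$ changes the expected loss by $o(a\delta)=o(L)$. Therefore
$$E(\ell\mid j^*>J)\simeq2a-a\delta+\tilde\omega.$$
Now $P(j^*>J)=1-2a\bar F+o(\delta)$, and $\tilde\omega=O(K)$ by Lemma 7.7. We conclude that
$$E(\ell;j^*>J)\simeq2a-a\delta-4a^2\bar F+\tilde\omega. \tag{7.12}$$

**Step 2: a large observation by time $J$.** The event $\{j^*\ge j\}$ depends only on the observations before time $j$. Hence
$$E(\ell;j^*\le J)=\int_{x>b}\sum_{j\le J}E(\ell^{j,x};j^*\ge j)\,dF(x).$$
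We have $P(j^*\ge j)\to1$ uniformly in $j\le J$. Take any sequence $x=x_a$ and put $u=Z(x)^2/a$. Write the sum as an integral over $j/a\in(0,2)$. Lemma 7.3 and bounded convergence show that it equals
$$a^2\{2t(u)+2\}+o(a^2(1+u)).$$
As the sequence was arbitrary, this holds uniformly in $x$. Since $a^2\bar F+a\delta=O(L)$,
$$E(\ell;j^*\le J)=a^2E\{2t(Z^2/a)+2;X>b\}+o(L).$$
Adding (7.12) gives
$$\omega_c\simeq\tilde\omega-a^2E\{\phi(Z^2/a);X>b\}. \tag{7.13}$$

**Step 3: matching the two ranges.** If $K$ is bounded, (7.13) and Lemma 7.7 give $\omega_c=O(1)$, as required. Otherwise $K\to\infty$, and $\mathcal R_1,\mathcal R_2$ are negligible. For every fixed $x_0$, the Cauchy–Schwarz inequality gives
$$\tilde E(1+X)^3\le(1+x_0)^3+C\big[L\,E\{(1+X)^2;X>x_0\}\big]^{1/2}.$$
Thus $\tilde E(1+X)^3=o(\sqrt K)$. We also have $\tilde\eta=\tilde Z^2+O(1+x)$ and $\tilde Z-Z=o(1)(1+x)$. Lemma 7.7 now reduces to
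$$\tilde\omega\simeq\Pi_c-\tfrac34E(Z^4;X\le b)\simeq\Pi_c-a^2E\{\phi(Z^2/a);X\le b\}.$$
The second step uses $\phi(u)=\frac34u^2\{1+O(u)\}$ and $Z^2/a\le C\epsilon^2$ on $\{X\le b\}$, with $C$ free of $\epsilon$.

By (7.13), $\omega_c-\Pi_c+\Lambda_c$ is negligible. It does not depend on $\epsilon$, so it is $o(K)$. This proves the expansion, and parts 1–3 follow from it. ∎

### 7.6. Proof of Theorem 3.3

Now $K$ is bounded and $a\delta\to0$, so (7.13) gives $\omega_c\simeq\tilde\omega$. The population moments in Lemma 7.7 converge to their values under $F$ by dominated convergence. It remains to evaluate $\mathcal R_1$ and $\mathcal R_2$.

**Step 1: the term $\mathcal R_2$.** Work under $\tilde F$, with tildes omitted. We may replace $s$ by $s_0$ by Lemma 7.6. Since $\tau/a\to1$ in probability, Doob's inequality on short intervals shows that replacing $\tau$ by $\nu$ changes each of $S_\tau/\sqrt a$, $B_\tau/\sqrt a$, $\Sigma_\tau(f)/\sqrt a$ and $Q_\tau/a$ by $o_P(1)$. By Lemma 7.4, the change tends to zero in every $L^p$.

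Direct expansion gives
$$E\{T_\nu\Sigma_\nu(f)\}=\nu E(\eta f),\qquad E(S_\nu Q_\nu)=-\nu E(Z^2Y),$$
$$E(T_\nu S_\nu Q_\nu)=\nu(\nu-1)E(\eta f)-\nu E(\eta Z^2Y),$$
$$E(S_\nu B_\nu Q_\nu)=\nu(\nu-1)\{E(wY)-e^2\}-\nu E(Z^2Y^2),$$
$$E(Q_\nu^2)=\nu(\nu-1)\{\tfrac12E(r^2)+e^2\}+\nu E(Z^2Y^2).$$
Here $E(\eta Z^2Y)=O(\sqrt a)$. Consequently,
$$\mathcal R_2\simeq v_0-2E(\eta w)+2ev_1. \tag{7.14}$$

**Step 2: the term $\mathcal R_1$.** Under $\tilde F$, the variable $\rho\mathcal W_\tau/a$ is bounded in $L^2$. So its mean can be found from approximations in probability. Samples of size $J$ from $\tilde F$ and $F$ can be coupled to agree with probability tending to one. Also
$$\tilde\eta-\eta=O(\delta)(1+x^2),\qquad\tilde Z-Z=O(\delta)(1+x),\qquad\tilde\chi-\chi=O(a\delta)=o(1).$$
We may therefore compute $\rho$ and $\mathcal W_\tau/a$ under $F$, with error $o_P(1)$.

Apply Hoeffding's decomposition and the strong law for U-statistics to $\boldsymbol\lambda(F_n)$. Uniformly for $I\le n\le J$,
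$$\boldsymbol\lambda(F_n)=\boldsymbol\lambda+\frac{\Sigma_n(\boldsymbol\lambda^{(1)})}n+\frac{\Sigma_n(\boldsymbol\lambda^{(2)})}{n^2}+\frac{\mathbf c_0}n+o_P(1/a).$$
Here $\mathbf c_0$ is a constant vector. For a kernel of degree $d$, the coordinates of $\boldsymbol\lambda^{(1)}$ and $\boldsymbol\lambda^{(2)}$ are $d$ and $d(d-1)$ times its first and second projections. They are square-integrable.

Expanding $\Psi$ to second order and using (7.2), we obtain, uniformly in the same range,
$$\zeta_n=c_0+\Sigma_n(h)/n+o_P(1), \tag{7.15}$$
where $c_0$ is a constant and
$$\xi^2h(x,y)=\Psi''[\boldsymbol\lambda^{(1)}(x),\boldsymbol\lambda^{(1)}(y)]+\Psi'\cdot\boldsymbol\lambda^{(2)}(x,y).$$
The kernel $h$ is canonical and square-integrable. The chain rule and Lemma 7.1 give $E\{h(X_1,X_2)Z(X_1)Z(X_2)\}=v_2$.

By Doob's inequality, $\zeta_\tau=c_0+\Sigma_\nu(h)/\nu+o_P(1)$ and $\mathcal W_\tau/a=\mathcal W_\nu/\nu+o_P(1)$. The product
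$$\{c_0+\Sigma_\nu(h)/\nu\}\,\mathcal W_\nu/\nu$$
has mean $(1-1/\nu)v_2$. It is uniformly integrable, because the first factor is bounded in $L^2$ and $S_\nu^4/\nu^2$ is uniformly integrable.

Put $\mathcal D_n=\chi(n)-T_n-\zeta_n$. With probability tending to one, $\rho=\zeta_\tau+\mathcal D_\tau$. We show that the overshoot $\mathcal D_\tau$ contributes nothing.

The largest increment of $\Sigma_n(h)$ for $n\le J$ is $o_P(a)$. For bounded $h$, this follows from a fourth-moment bound and a union bound. For general $h$, it follows by $L^2$ approximation and Doob's inequality. By (7.15), the increments of $\zeta_n$ are uniformly $o_P(1)$. The upward jumps of $\mathcal D_n$ are therefore at most $C_1+o_P(1)$ for some constant $C_1$.

Fix $x>C_1+1$, and let $\tau_x$ be the first $n\ge I$ with $\mathcal D_n\ge-x$, capped at $J$. Since $\mathcal D_n/a=(n/a)^3-n/a+o_P(1)$ uniformly, we have $\tau_x/a\to1$ in probability. With probability tending to one, $d=-\mathcal D_{\tau_x}$ lies in $[x-C_1-1,x]$. Over any fixed number of further steps, $\mathcal D_n-\mathcal D_{\tau_x}$ is within $o_P(1)$ of a random walk with steps $2-\eta(X_i)$. This walk is independent of the observations up to $\tau_x$.

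We now use the renewal theorem (Woodroofe, 1982, Chapter 2): for a non-arithmetic random walk with finite positive mean, the excess over a level converges in law, as the level tends to infinity, to a continuous distribution.

Our walk passes $d+1$ in $O_P(1)$ steps. Fix $\iota\in(0,1)$. Unless the first value of the walk above $d-\iota$ is at most $d+\iota$, its excess over $d$ equals $\mathcal D_\tau+o_P(1)$. By the renewal theorem, the exceptional probability is arbitrarily small for large $x$ and small $\iota$. Also $S_{\tau_x}-S_\nu=o_P(\sqrt a)$.

Letting $a\to\infty$, then $x\to\infty$, and then $\iota\downarrow0$, we see that $(\mathcal D_\tau,S_\nu/\sqrt\nu)$ converges in law to a pair of independent variables. Hence
$$E\{\min(|\mathcal D_\tau|,C_1+1)\,\mathcal W_\nu/\nu\}\to0.$$
The minimum equals $\mathcal D_\tau$ with probability tending to one. It follows that $\mathcal R_1\to v_2$.

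**Step 3: conclusion.** Insert this limit and (7.14) into Lemma 7.7. Using
$$E(\eta Z^2)+2E(\eta w)=E(\eta^2),\qquad a\beta^2\to\xi^{-2}\mathbf 1\{\gamma=1/2\},$$
and letting $\epsilon\downarrow0$, we obtain (3.1). ∎

### 7.7. Proof of Proposition 5.1

Put $\varepsilon_n=E\{(1+X)^2\min(1+X,n)\}$, so that $1\le\varepsilon_n=o(n)$. Let $H$ be the law of $X$ given $X\le n$, and form the quantities in (7.1) under $H$.

For $y\ge-1$ we have $(1+y)^2(1-2y)\le1$. Hence, for large $n$,
$$E_HM_n^2\ge E_H\{(S_n+D_n)^2(1-2B_n/n)\}\ge n-2E_H(Z^2Y)-C\ge n-C\varepsilon_n.$$
Here we used $E_H(S_nD_n)=0$, $E_H(S_nD_nB_n)=O(n)$ and $E_HD_n^4\le C$. By (7.1),
$$(E_HM_n)^2=\{E_H(M_nB_n)\}^2/n^2\le CE_HM_n^2/n.$$
Thus $\operatorname{Var}_H(M_n)\ge n-C\varepsilon_n$. By (7.4), also $F(n)^n\xi_H^2\ge\xi^2-C\varepsilon_n/n$. Therefore, for large $n$,
$$n^2E(G_n-G_F)^2\ge F(n)^n\xi_H^2\operatorname{Var}_H(M_n)\ge\xi^2(n-C\varepsilon_n).$$

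For each fixed $n\ge2$, the mean squared error is positive, because $G_F>0$ and $G_n$ is arbitrarily small with positive probability. It follows that $R_n/c\ge2a$ outside $a/2\le n\le2a$ when $a$ is large. Inside that range, $R_n/c\ge2a-C\varepsilon_a$.

If $E(X^3)<\infty=E(X^4)$, then $\varepsilon_a$ is bounded and $\Lambda_c\to\infty$. In the regularly varying case, $\varepsilon_a\le a^{\max(3-\alpha,0)+o(1)}$, while (4.1) gives $\Lambda_c=a^{2-\alpha/2+o(1)}$. In both cases $\varepsilon_a=o(\Lambda_c)$, and Theorem 3.2 completes the proof. ∎
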